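# Convergence of the Nonconvex Proximal Average Algorithm without the Kurdyka–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging proximal maps is a cheap way to handle a sum of nonconvex, nonsmooth functions that share their variables. Yu, Zheng, Marchetti-Bowick and Xing showed that, for definable functions, every bounded run of the resulting algorithm converges to a critical point of a surrogate objective. Their proof rests on the nonsmooth Kurdyka–Łojasiewicz inequality, and through it on stratification theory. We give a short proof that starts from the axioms of an o-minimal structure. On each sublevel set of the objective we maximize a Moreau envelope. The maximizers trace a definable curve, and one chain of inequalities bounds the steps of the algorithm by the increments of this curve. Since the coordinates of the curve are eventually monotone, the steps are summable.

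## 1 Introduction

Nonconvex losses and regularizers often come as sums in which each term has a simple proximal map, while the sum does not. Following the convex work [1], Yu et al. [2] proposed to run the proximal gradient method with the average of the individual proximal maps. Their main theorem [2, Theorem 1] says that, for definable functions, bounded iterates converge as a whole sequence to a critical point of a surrogate problem.

Traced back to its sources, their proof has three layers: a). The iteration is identified with a proximal gradient method, using subdifferential calculus and almost everywhere differentiability [2]; b). The surrogate satisfies the nonsmooth Kurdyka–Łojasiewicz (KL) inequality, obtained from Kurdyka's smooth theorem [3] by stratification [4]; c). The KL inequality is made uniform over the cluster set and turned into a length bound through a concave desingularizing function [5], following [6, 7]. Later work has clarified the first two layers. Chen, Wang and Planiden [8] determined the proximal map of the nonconvex proximal average. Lewis and Tian [9] gave a short derivation of a nonsmooth KL inequality, which still uses a stratification and Kurdyka's theorem. Every route to the theorem that we know passes through the KL inequality.

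We remove that inequality from the argument:

- Layers b) and c) are replaced by a direct comparison between the iterates and a definable curve (Proposition 3). The comparison involves no derivative, subdifferential, stratification or desingularizing function.
- Layer a) is reduced to averaging one inequality (Proposition 1). This also allows ties in the proximal maps to be broken arbitrarily.
- The only theorem needed from tame geometry is that a definable function of one variable is monotone near an endpoint. We prove it from the axioms (Proposition 2).

The closest earlier idea is the *talweg*, a curve through the least steep points of the level sets. It is behind Kurdyka's theorem [3], was used by D'Acunto and Kurdyka to bound lengths of gradient trajectories [10], and was developed further in [11, 12]. Our curve is a variant that never has to be differentiated. Sufficient decrease, and the final summation in which half of each step is absorbed, are standard [5–7]. The statements of Propositions 1 and 2 are also known. What we have not found elsewhere is the choice of the curve through an envelope, and the resulting comparison (9).

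Section 2 recalls the algorithm, Section 3 states the three propositions, and Section 4 states the theorem. Its complete proof occupies Appendices A–D.

## 2 Problem Formulation

The problem considered in [2] is

$$\min_{w\in\mathbb R^p}\ \ell(w)+\bar f(w),\qquad \bar f=\sum_{k=1}^K\alpha_kf_k, \tag{1}$$

with fixed weights $\alpha_k\ge0$ summing to one. All norms are Euclidean.

**Assumption 1** *The function $\ell:\mathbb R^p\to\mathbb R$ is differentiable, $\nabla\ell$ is $L$-Lipschitz, and each $f_k:\mathbb R^p\to\mathbb R$ is $M_k$-Lipschitz.*

Fix a step size $\mu>0$ and put $q(x)=\|x\|^2/(2\mu)$. The Moreau envelope and the proximal map of $f_k$ are

$$\mathsf e_k(z)=\min_x\,\{f_k(x)+q(x-z)\},\qquad \mathsf P_k(z)=\operatorname*{argmin}_x\,\{f_k(x)+q(x-z)\}. \tag{2}$$

As $f_k$ is Lipschitz, the minimum is attained, every minimizer lies within $2\mu M_k$ of $z$, and $\mathsf P_k$ has a closed graph. Define

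$$\mathsf T(z)=\Big\{\sum_k\alpha_kv_k:\ v_k\in\mathsf P_k(z)\Big\}.$$

This map is locally bounded. Its graph is closed, as one sees by extracting a convergent subsequence for each summand.

> **Algorithm 1** PA-PG.
> Choose $w_0$. For $t=1,2,\dots$, set $z_t=w_{t-1}-\mu\nabla\ell(w_{t-1})$ and choose any $w_t\in\mathsf T(z_t)$.

The rule in [2] is more restrictive. Let $D$ be the set of points where every $\mathsf P_k$ is single-valued, and let $\mathsf T_0$ be the map whose graph is the closure of the graph of $\mathsf T|_D$. That paper requires $w_t\in\mathsf T_0(z_t)$. Since $\mathsf T$ has a closed graph, $\mathsf T_0(z)\subseteq\mathsf T(z)$ for all $z$. Hence every run of their algorithm is a run of Algorithm 1.

## 3 Technical Results

We begin with the function that the algorithm uses in place of $\bar f$. Write $\mathsf E=\sum_k\alpha_k\mathsf e_k$.

**Definition 1 (Proximal average, [2])** *The proximal average of the functions $f_k$ is*

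$$\mathsf A(x)=\sup_y\,\{\mathsf E(y)-q(x-y)\}. \tag{3}$$

This is the function $\mathsf A^\mu$ selected in [2, Definition 1]. It is lower semicontinuous, being a supremum of continuous functions. It is also finite, because

$$\bar f-\tfrac\mu2\sum_k\alpha_kM_k^2\ \le\ \mathsf E\ \le\ \mathsf A\ \le\ \bar f. \tag{4}$$

As in [1, 2], the first inequality follows from $M_kd-d^2/(2\mu)\le\mu M_k^2/2$. The second follows by taking $y=x$ in (3), and the third by averaging $\mathsf e_k(y)\le f_k(x)+q(x-y)$.

An average of proximal points is a proximal point of $\mathsf A$. This is [2, Proposition 4] for $\mathsf T_0$, and a fuller description is given in [8]. It can be read off the definitions (proof in Appendix A):

**Proposition 1** *If $v\in\mathsf T(z)$, then for all $x$,*

$$\mathsf A(v)+q(v-z)=\mathsf E(z)\le \mathsf A(x)+q(x-z).$$

Next we recall definability [13]. An *o-minimal structure* specifies, for each $n$, a Boolean algebra of subsets of $\mathbb R^n$, called *definable*. These sets include the semi-algebraic ones and are closed under Cartesian products and coordinate projections. The definable subsets of $\mathbb R$ are required to be finite unions of points and intervals. We fix one such structure, and call a map definable if its graph is.

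Logical connectives correspond to Boolean operations, and existential quantifiers to projections. So any set described by a first-order formula in definable data is definable. In particular, finite-valued partial infima and suprema of definable functions are definable. By (2) and (3), $\mathsf A$ is definable whenever the $f_k$ are.

We need the following weak form of the classical monotonicity theorem [13, Chapter 3] (proof in Appendix B):

**Proposition 2** *A definable function $\varphi:(\sigma,\infty)\to\mathbb R$ is nondecreasing or nonincreasing on $(\sigma,\sigma+\varepsilon)$ for some $\varepsilon>0$.*

The next result takes the place of both the KL inequality and the convergence theory built on it (proof in Appendix C):

**Proposition 3** *Let $F:\mathbb R^p\to\mathbb R$ be lower semicontinuous and definable. Let $(w_t)_{t\ge0}$ be bounded, and put $r_t=\|w_t-w_{t-1}\|$. Suppose there are $a,c>0$ such that, for all $t\ge1$ and all $x$,*

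$$F(w_t)+a\,r_t^2\le F(w_{t-1}), \tag{5}$$

$$F(w_t)-\tfrac a4\,r_t^2\le F(x)+c\,\|x-w_t\|^2. \tag{6}$$

*Then $\sum_t r_t<\infty$.*

Condition (6) is a lower bound on a Moreau envelope of $F$ at $w_t$. The bound remains true at a maximizer of that envelope over the sublevel set $\{F\le F(w_t)\}$, taken within a fixed ball. Unlike $w_t$, this maximizer can be chosen as a definable function of the single number $F(w_t)$, so Proposition 2 applies to it.

## 4 Theoretical Justification

By Proposition 1, Algorithm 1 is a proximal gradient method for the surrogate problem

$$\min_w\ F(w),\qquad F=\ell+\mathsf A. \tag{7}$$

As in [2], a point $w$ is *critical* if $0$ belongs to the limiting subdifferential $\partial F(w)$. It suffices that $0$ belong to the smaller Fréchet subdifferential, which means that $F(x)\ge F(w)+o(\|x-w\|)$ as $x\to w$.

Checking (5) and (6) now gives the main theorem of [2] (proof in Appendix D):

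**Theorem 1** *Suppose that Assumption 1 holds, that $\ell,f_1,\dots,f_K$ are definable, and that $0<\mu<1/L$. Then every bounded run of Algorithm 1 satisfies $\sum_t\|w_t-w_{t-1}\|<\infty$ and converges to a critical point $w_*$ of (7). More precisely,*

$$F(w_*)\le F(x)+\tfrac12\big(\tfrac1\mu+L\big)\|x-w_*\|^2\qquad\text{for all }x. \tag{8}$$

The passage from (7) back to (1) is unchanged. By (4), the difference of the two objectives lies in $[0,\epsilon]$ once $\mu\sum_k\alpha_kM_k^2\le2\epsilon$. An $\epsilon$-minimizer of (7), local or global, is then a $2\epsilon$-minimizer of (1), which is [2, Theorem 2].

Functions other than $\mathsf A$ can have Moreau envelope $\mathsf E$. It is pointed out in [2] that, under the rule $\mathsf T_0$, the choice among them does not matter. We recover this complement as well (proof in Appendix E):

**Corollary 1** *In Theorem 1, suppose that $w_t\in\mathsf T_0(z_t)$ for all $t$. Then $w_*$ is a critical point of $\ell+g$ for every lower semicontinuous $g:\mathbb R^p\to\mathbb R\cup\{\infty\}$ whose Moreau envelope with parameter $\mu$ is $\mathsf E$.*

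## 5 Conclusions

We have proved whole-sequence convergence of the proximal average algorithm from the definitions, under the original hypotheses and with arbitrary tie-breaking. Definability is used at one point only, to make the coordinates of one curve eventually monotone. Proposition 3 does not refer to averaging, so it applies to any method that satisfies (5) and (6).

# Supplement

## A Proof of Proposition 1

**Proof:** Write $v=\sum_k\alpha_kv_k$ with $v_k\in\mathsf P_k(z)$. For every $y$,

$$\mathsf e_k(y)\le f_k(v_k)+q(v_k-y)=\mathsf e_k(z)+\big[q(v_k-y)-q(v_k-z)\big].$$

The bracket is affine in $v_k$, so averaging gives $\mathsf E(y)-q(v-y)\le\mathsf E(z)-q(v-z)$. Thus the supremum defining $\mathsf A(v)$ is attained at $y=z$, which is the claimed equality. The claimed inequality follows by taking $y=z$ in the definition of $\mathsf A(x)$. ■

## B Proof of Proposition 2

**Proof:** Fix $s>\sigma$. The sets on which $\varphi-\varphi(s)$ is negative, zero or positive are finite unions of points and intervals. So $\varphi-\varphi(s)$ has a constant sign immediately to the left of $s$, and a constant sign immediately to the right. Call this pair of signs the *type* of $s$. The nine types partition $(\sigma,\infty)$ into definable sets, hence all points of some interval $I=(\sigma,\sigma+\varepsilon)$ have the same type.

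If either sign is $0$, then $\varphi$ is constant on a subinterval of $I$, so the type is $(0,0)$. The type is not $(+,+)$: each strict local minimizer is the unique minimizer on some interval with rational endpoints, so there are only countably many. Likewise it is not $(-,-)$. After replacing $\varphi$ by $-\varphi$ if necessary, the type is therefore $(0,0)$ or $(-,+)$.

Let $s<s'$ in $I$, and put $m=\sup\{u\in[s,s']:\varphi(u)\ge\varphi(s)\}$. Since $\varphi\le\varphi(m)$ immediately to the left of $m$, we have $\varphi(m)\ge\varphi(s)$. Since $\varphi\ge\varphi(m)$ immediately to the right of $m$, we must have $m=s'$. Hence $\varphi(s')\ge\varphi(s)$. ■

## C Proof of Proposition 3

**Proof:** Let $B$ be a closed ball containing all the $w_t$, and define

$$G(v)=\min_{x\in B}\,\{F(x)+c\,\|x-v\|^2\}.$$

This function is finite and definable. As an infimum of continuous functions, it is upper semicontinuous.

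For $s\ge\min_BF$, the set $\{v\in B:F(v)\le s\}$ is nonempty and compact, so the maximizers of $G$ on it form a nonempty compact set. Let $\gamma(s)$ be the lexicographically least maximizer. This is a first-order description, so $\gamma$ is definable. Put

$$\gamma_t=\gamma(F(w_t)),\qquad d_t=\|\gamma_{t+1}-\gamma_t\|.$$

By (5), $F(w_t)$ is nonincreasing, with a limit $\sigma\ge\min_BF$. If the limit is reached, then $\gamma_t$ is eventually constant. Otherwise, Proposition 2 shows that each coordinate of $\gamma_t$ is eventually monotone in $t$. These coordinates are bounded, so in both cases $\sum_td_t<\infty$.

For $t\ge1$ we have

$$\begin{aligned}
F(w_t)-\tfrac a4r_t^2\ &\le\ G(w_t) &&\text{by (6)}\\
&\le\ G(\gamma_t) &&\text{by the choice of }\gamma_t\\
&\le\ F(\gamma_{t+1})+c\,d_t^2 &&\text{by the definition of }G\\
&\le\ F(w_t)-a\,r_{t+1}^2+c\,d_t^2 &&\text{by }F(\gamma_{t+1})\le F(w_{t+1})\text{ and (5).}
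\end{aligned} \tag{9}$$

Thus $r_{t+1}^2\le\frac14r_t^2+\frac ca d_t^2$, and so $r_{t+1}\le\frac12r_t+\sqrt{c/a}\;d_t$. Summing over $1\le t<n$ and rearranging gives

$$\sum_{t=1}^n r_t\le 2r_1+2\sqrt{c/a}\,\sum_{t\ge1}d_t.$$

The right-hand side is finite and independent of $n$. ■

## D Proof of Theorem 1

**Proof:** We saw in Section 3 that $\mathsf A$ is finite, lower semicontinuous and definable, so the same holds for $F$. Put

$$a=\tfrac12\big(\tfrac1\mu-L\big)>0,\qquad b=\tfrac12\big(\tfrac1\mu+L\big).$$

Fix $t\ge1$, and write $u=w_{t-1}$, $v=w_t$ and $r_t=\|v-u\|$. Expanding the squares in Proposition 1, with $z=u-\mu\nabla\ell(u)$, gives for all $x$

$$\mathsf A(v)-\mathsf A(x)\le\big\langle\nabla\ell(u)+\tfrac1\mu(v-u),\,x-v\big\rangle+\tfrac1{2\mu}\|x-v\|^2. \tag{10}$$

Since $\nabla\ell$ is $L$-Lipschitz, Taylor's formula at $u$ and at $v$ gives

$$\ell(v)-\ell(u)\le\langle\nabla\ell(u),v-u\rangle+\tfrac L2r_t^2, \tag{11}$$

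$$\ell(v)-\ell(x)\le-\langle\nabla\ell(v),x-v\rangle+\tfrac L2\|x-v\|^2. \tag{12}$$

Adding (11) to (10) with $x=u$ yields (5). Adding (12) to (10) and using the Cauchy–Schwarz inequality yields

$$F(w_t)\le F(x)+2b\,r_t\|x-w_t\|+b\,\|x-w_t\|^2. \tag{13}$$

The middle term is at most $\frac a4r_t^2+\frac{4b^2}a\|x-w_t\|^2$, so (6) holds with $c=b+4b^2/a$.

Proposition 3 now gives $\sum_tr_t<\infty$. Hence $r_t\to0$ and $w_t$ converges to some $w_*$. Letting $t\to\infty$ in (13) and using lower semicontinuity, we obtain (8). In particular, $0$ is a Fréchet subgradient of $F$ at $w_*$, so $w_*$ is critical. ■

## E Proof of Corollary 1

**Proof:** Since $\mathsf E(y)\le g(x)+q(x-y)$ for all $x$ and $y$, we have $g\ge\mathsf A$. It suffices to show $g(w_*)\le\mathsf A(w_*)$, for then (8) holds with $\ell+g$ in place of $F$.

Let $z\in D$ and $\mathsf T(z)=\{v\}$. By (4), $g$ is bounded below by a Lipschitz function, so $g+q(\cdot-z)$ has a minimizer $x$. For any $y$ and any $v'\in\mathsf T(y)$, Proposition 1 gives

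$$\begin{aligned}
g(x)+q(x-z)&=\mathsf E(z)\le\mathsf A(v')+q(v'-z),\\
\mathsf A(v')+q(v'-y)&=\mathsf E(y)\le g(x)+q(x-y).
\end{aligned}$$

Adding these, we get $\langle x-v',y-z\rangle\le0$. For $y=z+s(x-v)$ with $s>0$, this reads $\langle x-v',x-v\rangle\le0$. As $s\downarrow0$ we have $v'\to v$, because $\mathsf T$ is locally bounded and has a closed graph. Therefore $x=v$, and

$$g(v)+q(v-z)\le\mathsf E(z).$$

As $g$ is lower semicontinuous and $\mathsf E$ is upper semicontinuous, this inequality extends to every pair $(z,v)$ in the graph of $\mathsf T_0$. That graph is closed, so it contains $(z_*,w_*)=\lim_t(z_t,w_t)$. Hence $g(w_*)\le\mathsf E(z_*)-q(w_*-z_*)\le\mathsf A(w_*)$. ■

Although none of the proofs above needs it, the restricted rule can always be executed, as noted in [2]. The function $q-\mathsf e_k$ is a finite-valued supremum of affine functions, hence convex and differentiable almost everywhere. If $v\in\mathsf P_k(z)$, then $\mathsf e_k-q(v-\cdot)$ is maximal at $z$, which forces $v=z-\mu\nabla\mathsf e_k(z)$ wherever the gradient exists. So $D$ is dense, and local boundedness of $\mathsf T$ makes $\mathsf T_0(z)$ nonempty for every $z$.
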